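# Sharp Conditions for Root-*n* Convergence of Tukey's Depth on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish convergence rates for the sample metric halfspace depth on every closed Riemannian manifold, without entropy assumptions. In dimension $m$, the expected uniform error is $O(n^{-1/2})$ if balls of radius $r$ have probability $O(r^s)$ for some $s>m-1$, or if the data have a density $f$ with $\int_1^\infty\{P(\log f(X)>t)/t\}^{1/2}dt<\infty$. Neither the exponent $m-1$ nor the integral test can be relaxed. When the integral diverges we obtain slower rates, which are optimal up to a logarithm for polynomial tails. On a smooth, almost flat torus, a point of positive depth can have depth zero in every sample. Among Denjoy–Carleman classes of metrics, the quasianalytic classes are exactly those that guarantee the root-$n$ rate for all distributions.

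*Keywords:* Bracketing, Data depth, Empirical processes, Object data

## 1 Introduction

### 1.1 Backgrounds

Directions, rotations, frames, and subspaces are data objects that lie on compact manifolds and have no natural order. Data depth supplies a ranking from the center outward. Dai and Lopez-Pintado (2023) extended the depth of Tukey (1975) to metric spaces, taking a halfspace to be the set of points at least as close to one anchor as to another. Their Theorem 2 shows that the sample depth converges uniformly at rate $n^{-1/2}$, provided that the halfspaces have a finite uniform entropy integral or a finite bracketing integral.

These hypotheses have been checked one space at a time, through the Vapnik–Chervonenkis (VC) dimension. Dai and Lopez-Pintado treated spheres and three-leaf trees, and suggested that regular enough geometry should make the VC dimension finite. In the closest subsequent work, Louvet and Paindaveine (2026, proof of Theorem 7.1) added projective spaces, rectangular flat tori, and positive definite matrices with the affine-invariant metric. For the related class of metric balls, Bhusal et al. (2026) showed that the VC dimension can be arbitrarily large on compact surfaces and infinite on noncompact manifolds. We know of no earlier rate for the depth on a general closed manifold, and of no closed manifold on which the sample depth was shown to be inconsistent.

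### 1.2 Our Contributions

Our main result, Theorem 1 in Section 3.1, bounds the error of the sample depth for every distribution on every closed Riemannian manifold. The bound involves only the mass that the distribution puts on small sets. It gives the root-$n$ rate for all bounded densities, for many unbounded ones, and for some singular distributions. It also gives rates when both entropy hypotheses fail.

Theorem 2 in Section 3.2 shows that the resulting conditions are sharp. Its lower bounds concern the depth itself, at a single point. Theorem 3 in Section 3.3 identifies the smoothness of the metric under which no condition on the distribution is needed, and it covers the manifolds for which halfspaces were treated above. Apart from the spaces in Theorem 3, we do not treat noncompact manifolds. Proofs are in the Appendices.

## 2 Metric Halfspace Depth

### 2.1 General Definition

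Let $X,X_1,X_2,\dots$ be independent with Borel distribution $P$ on a metric space $(\mathcal M,d)$, and let $P_n$ be the empirical distribution of $X_1,\dots,X_n$. The *halfspace* anchored at $p\ne q$ is
$$H_{pq}=\{y:d(y,p)\le d(y,q)\},$$
and $\mathcal H$ is the collection of all halfspaces. The depth and the sample depth are
$$D(x)=\inf_{H\in\mathcal H,\,x\in H}P(H),\qquad D_n(x)=\inf_{H\in\mathcal H,\,x\in H}P_n(H).$$
Using outer expectations where necessary, we study
$$R_n=E\sup_{x}|D_n(x)-D(x)|\le E\sup_{H\in\mathcal H}|P_n(H)-P(H)|.\tag{1}$$
Dai and Lopez-Pintado proved $R_n=O(n^{-1/2})$ under either of the following conditions on covering and bracketing numbers, where $Q$ ranges over finitely supported probability measures.

- **(N1)** $\int_0^1\sup_Q\{\log N(\varepsilon,\mathcal H,L_2(Q))\}^{1/2}d\varepsilon<\infty$.
- **(N2)** $\int_0^1\{\log N_{[\,]}(\varepsilon,\mathcal H,L_2(P))\}^{1/2}d\varepsilon<\infty$.

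### 2.2 Manifolds and Small Sets

A *closed manifold* is a compact connected $C^\infty$ Riemannian manifold without boundary, of dimension $m\ge1$, with its geodesic distance. For $s\in(m-1,m]$, define the Hausdorff content and the *concentration function* of $P$ by
$$\Lambda^s(A)=\inf\Big\{\sum_j r_j^s:A\subset\bigcup_jB(x_j,r_j)\Big\},\qquad \omega_s(t)=\sup\{P(A):A\text{ Borel},\ \Lambda^s(A)\le e^{-t}\}.$$
For a nonincreasing function $T\ge0$, put
$$J(T,u)=\int_1^u\{T(t)/t\}^{1/2}dt,\qquad J(T)=J(T,\infty).$$

### 2.3 Examples: Concentration of Common Distributions

**Example 1** (Ball growth). If $P(B(x,r))\le cr^s$ for all $x$ and $r$, then $\omega_s(t)\le ce^{-t}$. For $s<m$, such a distribution can be singular.

**Example 2** (Densities). Let $P$ have density $f$ with respect to Riemannian volume, and write $T_f(t)=P(\log f(X)>t)$. Volume is at most $C\Lambda^m$. Splitting a set according to whether $f>e^{t/2}$ gives
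$$\omega_m(t)\le T_f(t/2)+Ce^{-t/2}.$$

## 3 Theoretical Properties

### 3.1 Convergence of the Depth Function

**Theorem 1.** *Let $\mathcal M$ be a closed manifold and $s\in(m-1,m]$. There is $C=C(\mathcal M,s)$ such that, for every $P$, every $n\ge1$, and every $u\ge1$,*
$$R_n\le C\Big\{\omega_s(u)+\frac un+\frac{1+J(\omega_s,u)}{\sqrt n}\Big\}.\tag{2}$$
*If $J(\omega_s)<\infty$, then $R_n\le C\{1+J(\omega_s)\}n^{-1/2}$ and (N2) holds. If $\omega_s(t)\to0$, then $\sup_x|D_n(x)-D(x)|\to0$ almost surely.*

The root-$n$ rate thus follows from either of two explicit conditions.

- **(C1)** For some $s\in(m-1,m]$ and $c>0$, $P(B(x,r))\le cr^s$ for all $x$ and $r$.
- **(C2)** $P$ has a density $f$ with $J(T_f)<\infty$.

**Corollary 1.** *The following hold on every closed manifold.*

*(a) Under (C1) or (C2), $R_n=O(n^{-1/2})$.*

*(b) If $P$ has a density with $T_f(t)=O(t^{-\kappa})$, $0<\kappa<1$, then $R_n=O(n^{-\kappa/(1+\kappa)})$.*

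*(c) If $P$ has any density, then $\sup_x|D_n(x)-D(x)|\to0$ almost surely.*

By Markov's inequality, (C2) holds if $E\{\log_+f(X)\}^{1+\varepsilon}<\infty$ for some $\varepsilon>0$, and hence if $f\in L^r$ for some $r>1$. Our proof bounds the right side of (1). The conclusions therefore also hold for the anchored depth $\inf_{q\ne x}P(H_{xq})$ of Carrizosa (1996) and Louvet and Paindaveine (2026).

The geometric content of Theorem 1 is the next proposition. A *bracket* is a pair of Borel sets $L\subset U$, and it *covers* $H$ if $L\subset H\subset U$.

**Proposition 1.** *Let $\mathcal M$ be a closed manifold and $s\in(m-1,m]$. There is $K=K(\mathcal M,s)$ such that, for each $t\ge1$, $\mathcal H$ is covered by at most $e^{Kt}$ brackets with $\Lambda^s(U\setminus L)\le e^{-t}$.*

Discretizing the anchors does not suffice to prove this. When two anchors are close, a tiny movement can turn the halfspace around, and the distance is not smooth at the cut locus. We handle both difficulties with one estimate for approximate medial axes. Related estimates for singular sets of convex functions and for Euclidean medial axes are due to Alberti et al. (1992) and Mérigot (2010). The passage from Proposition 1 to Theorem 1 is standard chaining with brackets (Ossiander, 1987).

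### 3.2 Sharpness of the Conditions

**Theorem 2.** *Let $m\ge2$, and fix a $C^\infty$ neighborhood of the flat metric on $\mathbb R^m/(2\mathbb Z)^m$. For each statement below, there are a metric in this neighborhood, a distribution $P$, and a point $x$ for which the statement holds.*

*(a) (Inconsistency) $P(B(y,r))\le Cr^{m-1}$ for all $y$ and $r$, and $D(x)>0$, but almost surely $D_n(x)=0$ for every $n$.*

*(b) (Integral test) Given a nonincreasing $T:[1,\infty)\to(0,1]$ with $T(t)\to0$ and $J(T)=\infty$, $P$ has a density with $T_f(t)\le T(t)$ for large $t$, and*
$$\sqrt n\,E\{D(x)-D_n(x)\}\to\infty.$$

*(c) (Slower rates) Given $0<\kappa<1$, $P$ has a density with $T_f(t)\le t^{-\kappa}$ for large $t$, and for some $c>0$ and all $n\ge2$,*
$$E\{D(x)-D_n(x)\}\ge c\,(n\log n)^{-\kappa/(1+\kappa)}.$$

Thus an eventual tail bound $T_f\le T$ guarantees the root-$n$ rate on all closed manifolds if and only if $J(T)<\infty$. Taking $T(t)=1/\{t\log^2(et)\}$ shows that $E\log_+f(X)<\infty$ is not enough. Both (N1) and (N2) fail in these examples, so Corollary 1 cannot be deduced from a VC bound.

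The construction slightly lengthens paths that cross certain obstacles, which turns membership in a halfspace into a question of visibility. Visibility among obstacles is a known source of large VC dimension (Kalai and Matoušek, 1997; Valtr, 1998). The series $\sum_i\sqrt{\pi_i}$ in the proof of (b) is the one in the Borisov–Durst theorem (Dudley, 1999, Section 7.3). A lower bound for the depth requires in addition that *all* halfspaces containing $x$ have enough probability.

### 3.3 Distribution-Free Convergence

Let $1=M_0\le M_1\le\cdots$, with $M_k/k!$ log-convex and $\sup_{k\ge1}(M_{k+1}/M_k)^{1/k}<\infty$. A smooth function $F$ belongs to the *Denjoy–Carleman class* $\{M_k\}$ if locally $|\partial^\nu F|\le B^{|\nu|+1}M_{|\nu|}$ for some $B$ and all $\nu$. A manifold is of this class if it is real analytic and its metric coefficients in analytic charts belong to the class. The class is *quasianalytic* if $\sum_kM_k/M_{k+1}=\infty$, as in the analytic case $M_k=k!$.

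**Theorem 3.** *(a) Suppose the class is quasianalytic. Let $\mathcal M$ be a finite Riemannian product of closed manifolds of this class, Euclidean spaces, and spaces of positive definite matrices with the affine-invariant metric. Then $\mathcal H$ has finite VC dimension and $\sup_PR_n=O(n^{-1/2})$.*

*(b) If the class is not quasianalytic, the metric in Theorem 2(a) can be chosen in the class.*

Part (a) includes Grassmannians, Stiefel manifolds, all flat tori, and compact connected Lie groups with left-invariant metrics. Its proof is a short application of known o-minimality theorems. The tameness of analytic Riemannian distances goes back to Tamm (1981), and a local version is used in statistics by Im and Jeon (2026).

## Appendix A. Proofs of the Upper Bounds

In this appendix, positive constants $c,C$ depend only on $\mathcal M$ and $s$. Let $\Delta$ be the diameter and $\beta=s-m+1\in(0,1]$. We embed $\mathcal M$ isometrically in a Euclidean space, so that tangent vectors at different points can be compared. A vector $w\in T_y\mathcal M$ is *minimizing from $y$ to $z$* if $\exp_yw=z$ and $|w|=d(y,z)$.

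### A.1 Approximate Medial Axes

For $w,\xi\in T_y\mathcal M$ with $|w|\le\Delta+1$ and $|\xi|\le1$,
$$\tfrac12d(\exp_y\xi,\exp_yw)^2\le\tfrac12|w|^2-\langle w,\xi\rangle+C|\xi|^2.\tag{3}$$
To see this, let $\xi(t)$ be the parallel transport of $\xi$ along $\exp_y(tw)$. The energy of the path $t\mapsto\exp_{\exp_y(tw)}\{(1-t)\xi(t)\}$, $0\le t\le1$, dominates the left side and is smooth in $(y,w,\xi)$. At $\xi=0$ it has value $|w|^2/2$ and gradient $-w$. Taylor's theorem and compactness give (3).

Let $\gamma:[0,l]\to\mathcal M$ be a unit speed geodesic from $p$ to $q$, and let $\xi_t$ be minimizing from $\gamma(t)$ to $y$. By (3), the Lipschitz function $d(\gamma(t),y)^2/2$ has derivative $-\langle\xi_t,\gamma'(t)\rangle$ wherever it is differentiable. Hence
$$d(y,p)^2-d(y,q)^2=2\int_0^l\langle\xi_t,\gamma'(t)\rangle\,dt.\tag{4}$$

For a nonempty compact $A\subset\mathcal M$ and $\varepsilon,\alpha\in(0,1]$, let $Z(A,\varepsilon,\alpha)$ be the compact set of points $y$ admitting $w,w'\in T_y\mathcal M$ with
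$$\exp_yw,\ \exp_yw'\in A,\qquad |w|,|w'|\le d(y,A)+\varepsilon,\qquad |w-w'|\ge\alpha.$$

**Lemma 1.** *Uniformly in $A$, $\Lambda^s(Z(A,\varepsilon,\alpha))\le C\varepsilon^{\beta/2}\alpha^{-2}$.*

*Proof.* Write $Z=Z(A,\varepsilon,\alpha)$ and $\ell=\sqrt\varepsilon$. We may assume that $\ell/\alpha$ is below a small constant, since otherwise the claim follows from $\Lambda^s(\mathcal M)<\infty$. Cover $\mathcal M$ by finitely many sets $\varphi([-1,1]^m)$, where each $\varphi$ is a coordinate parametrization defined near $[-3,3]^m$. In one such chart, put $F(a)=d(\varphi(a),A)^2/2$, which is $C$-Lipschitz, and
$$S_k(a)=2F(a)-F(a+\ell e_k)-F(a-\ell e_k),\qquad a\in[-2,2]^m.$$
Note that $\varphi(a\pm\ell e_k)=\exp_{\varphi(a)}\{\pm\ell\,\partial_k\varphi(a)+O(\ell^2)\}$. Applying (3) to a minimizing vector to a nearest point of $A$ gives $S_k\ge-C\ell^2$. Along each line in direction $e_k$, the integral of $S_k$ telescopes to two integrals of first differences over intervals of length $\ell$. Therefore $\int S_k\le C\ell^2$, and so
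$$\int_{[-2,2]^m}|S_k|\le C\ell^2.\tag{5}$$

Suppose $a\in[-1,1]^m$ and $\varphi(a)\in Z$. After possibly exchanging $w$ and $w'$, some $k$ satisfies $\langle w-w',\partial_k\varphi(a)\rangle\ge c\alpha$. Use (3) with $w$ to bound $F(a+\ell e_k)$, and with $w'$ to bound $F(a-\ell e_k)$. This gives
$$S_k(a)\ge c\ell\alpha-C\varepsilon-C\ell^2\ge c_1\ell\alpha.$$
Since $S_k$ is $C$-Lipschitz, $S_k\ge c_1\ell\alpha/2$ on the ball of radius $r=c_2\ell\alpha$ about $a$. By (5), the union of all these balls has volume at most $C\ell/\alpha$. A maximal $2r$-separated set of such points $a$ thus has at most $C(\ell/\alpha)r^{-m}$ elements. Consequently
$$\Lambda^s(Z)\le C(\ell/\alpha)r^{s-m}\le C\ell^\beta\alpha^{\beta-2}\le C\ell^\beta\alpha^{-2}.\qquad\square$$

### A.2 Proof of Proposition 1

Let $0<\alpha\le1/2$, $N=2+4/\beta$, $\varepsilon=\alpha^N$, and $\varepsilon'=\varepsilon^N$. Then
$$\varepsilon^{\beta/2}\alpha^{-2}=\alpha^\beta,\qquad(\varepsilon')^{\beta/2}\varepsilon^{-2}=\varepsilon^\beta\le\alpha^\beta.$$

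*Separated anchors.* Suppose $d(p,q)>\varepsilon/4$. Choose $p_0,q_0$ within $\varepsilon'/2$ of $p,q$ from a fixed net of at most $C(\varepsilon')^{-m}$ points. Put $F_0=d(\cdot,p_0)-d(\cdot,q_0)$. Then $H_{pq}$ is covered by $L=\{F_0<-\varepsilon'\}$ and $U=\{F_0\le\varepsilon'\}$.

Let $y\in U\setminus L$, and let $w,w'$ be minimizing from $y$ to $p_0,q_0$. Their lengths differ by at most $\varepsilon'$. Since the exponential map is uniformly Lipschitz on vectors of length at most $\Delta$, we also have $|w-w'|\ge c\,d(p_0,q_0)\ge c\varepsilon/8$. Thus $U\setminus L\subset Z(\{p_0,q_0\},\varepsilon',c\varepsilon/8)$, and Lemma 1 gives $\Lambda^s(U\setminus L)\le C\alpha^\beta$.

*Close anchors.* Suppose $0<d(p,q)\le\varepsilon/4$. Choose $o$ within $\varepsilon/4$ of $p$ from a fixed net of at most $C\varepsilon^{-m}$ points. Let $A$ be the closed ball of radius $\varepsilon/2$ about $o$, and let $Z=Z(A,\varepsilon,\alpha)$. A shortest unit speed geodesic $\gamma$ from $p$ to $q$ stays in $A$. Some $v$ in a fixed $\alpha$-net of the unit sphere of $T_o\mathcal M$, of size at most $C\alpha^{1-m}$, satisfies $|\gamma'(t)-v|\le C\alpha$ for all $t$.

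Fix $y\notin Z$. Every minimizing vector from $y$ to a point of $A$ has length at most $d(y,A)+\varepsilon$, so any two of them differ by less than $\alpha$. The reversal map $w\mapsto-\frac{d}{dt}\exp_y(tw)|_{t=1}$ is uniformly Lipschitz on $|w|\le\Delta$. Hence any two minimizing vectors from points of $A$ to $y$ differ by at most $C\alpha$. By (4), every minimizing vector $\xi$ from $o$ to $y$ satisfies
$$\Big|\frac{d(y,p)^2-d(y,q)^2}{2d(p,q)}-\langle\xi,v\rangle\Big|\le C_0\alpha.$$
Let $W$ be the compact set of all minimizing vectors at $o$. It follows that $H_{pq}$ is covered by
$$L=\exp_o\{\xi\in W:\langle\xi,v\rangle\le-C_0\alpha\}\setminus Z,\qquad U=\exp_o\{\xi\in W:\langle\xi,v\rangle\le C_0\alpha\}\cup Z.$$
This bracket depends only on $(o,v)$. The set $U\setminus L$ lies in the union of $Z$ and the image under $\exp_o$ of the slab $\{|\xi|\le\Delta,\ |\langle\xi,v\rangle|\le C_0\alpha\}$. The slab is covered by $C\alpha^{1-m}$ balls of radius $\alpha$. Together with Lemma 1, this gives $\Lambda^s(U\setminus L)\le C\alpha^\beta$.

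The two cases use at most $C\alpha^{-2mN^2}$ brackets. Taking $C\ge1$ and choosing $\alpha$ with $C\alpha^\beta=e^{-t}$ completes the proof. $\square$

### A.3 Proofs of Theorem 1 and Corollary 1

Write $\omega=\omega_s$. For $N$ functions $g$ with $|g|\le1$ and $Pg^2\le\sigma^2$, Bernstein's maximal inequality (van der Vaart, 1998, Lemma 19.33) states that
$$E\max_g|(P_n-P)g|\le C\Big\{\sigma\sqrt{\frac{\log(1+N)}n}+\frac{\log(1+N)}n\Big\}.\tag{6}$$
Choose an integer $l$ with $u\le2^l<2u$. For $0\le j\le l$, assign to each $H$ a covering bracket $(L_j,U_j)$ from Proposition 1 with $t=2^j$. Then
$$1_H=1_{L_0}+\sum_{j=1}^l(1_{L_j}-1_{L_{j-1}})+1_{H\setminus L_l}.$$
The $j$th increment ranges over at most $\exp(2K2^j)$ functions, each with second moment at most $2\omega(2^{j-1})$. The last term satisfies
$$|(P_n-P)(H\setminus L_l)|\le\omega(2^l)+|(P_n-P)(U_l\setminus L_l)|.$$
Apply (6) at each level, and use $\{2^l\omega(2^l)/n\}^{1/2}\le\omega(2^l)+2^l/n$ for the last term. We obtain
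$$E\sup_H|(P_n-P)(H)|\le C\Big[\omega(u)+\frac un+\frac1{\sqrt n}\Big\{1+\sum_{j=2}^l\sqrt{2^j\omega(2^{j-1})}\Big\}\Big].$$
The $j$th summand is at most $C\int_{2^{j-2}}^{2^{j-1}}\{\omega(t)/t\}^{1/2}dt$. This proves (2).

Suppose $J=J(\omega)<\infty$. Monotonicity gives $2(\sqrt u-1)\sqrt{\omega(u)}\le J$, so $\omega(u)\le J^2/u$ for $u\ge4$. The choice $u=4(1+J)\sqrt n$ gives the stated root-$n$ bound. Next, put $t(\varepsilon)=\inf\{t\ge1:\omega(t)<\varepsilon^2\}$. Proposition 1 gives $\log N_{[\,]}(\varepsilon,\mathcal H,L_2(P))\le Kt(\varepsilon)$, and Fubini's theorem gives $\int_0^1\sqrt{t(\varepsilon)}\,d\varepsilon=1+J/2$. Thus (N2) holds.

Finally, apply the strong law to the finitely many brackets at a fixed $t$. Almost surely, $\limsup_n\sup_H|(P_n-P)(H)|\le\omega(t)$. Letting $t\to\infty$ through the integers proves the last assertion.

Corollary 1 follows from Examples 1 and 2, with $u=n^{1/(1+\kappa)}$ in part (b). $\square$

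## Appendix B. Proof of Theorem 2

Let $g_0$ be the flat metric on $\mathbb R^m/(2\mathbb Z)^m$, let $|A|$ denote normalized flat volume, and let $\rho(t)=\operatorname{dist}(t,2\mathbb Z)$. We use metrics $g=(1+\phi)^2g_0$ with smooth $\phi\ge0$. Distances $d$ and halfspaces refer to $g$. Put $p^*=(0,\dots,0)$, $q^*=(1,\dots,1)$, and $x=(\frac12,\dots,\frac12)$. The flat halfspace anchored at $(p^*,q^*)$ is
$$H^*=\Big\{y:\sum_k\rho(y_k)\le m/2\Big\},\qquad |H^*|=1/2.$$

### B.1 Localizing the Anchors

**Lemma 2.** *For each neighborhood $\mathcal V$ of $(p^*,q^*)$ there is $c_0>0$ such that $|H_{pq}\setminus H^*|\ge c_0$ whenever $\|\phi\|_{C^1}\le c_0$, $p\ne q$, and $(p,q)\notin\mathcal V$.*

*Proof.* Otherwise there are $\phi_j\to0$ in $C^1$ and anchors $(p^{(j)},q^{(j)})\to(p,q)\ne(p^*,q^*)$ whose halfspaces satisfy $|H_j\setminus H^*|\to0$. Let $d_j$ be the corresponding distances, and put $F_j=d_j(\cdot,p^{(j)})^2-d_j(\cdot,q^{(j)})^2$.

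If $p\ne q$, then $F_j$ converges to
$$F(y)=\sum_kf_k(y_k),\qquad f_k(t)=\rho(t-p_k)^2-\rho(t-q_k)^2.$$

If $p=q$, pass to a subsequence along which the initial directions of shortest geodesics between the anchors converge to a unit vector $v$. The Christoffel symbols tend to zero uniformly, so shortest geodesics subconverge in $C^1$ to flat shortest geodesics. For almost every $y$, the flat shortest geodesic from $p$ to $y$ is unique. By (4), $F_j/d_j(p^{(j)},q^{(j)})$ therefore converges almost everywhere to $F(y)=\sum_kf_k(y_k)$, where now $f_k(t)=2v_k[t-p_k]$ and $[\cdot]$ is the representative in $(-1,1]$.

In both cases $F$ changes sign under $y\mapsto p+q-y$. Its zero set is null, since some $f_k$ is piecewise linear with nonzero slopes. Thus $|\{F<0\}|=1/2$. Fatou's lemma gives $|\{F<0\}\setminus H^*|=0$. It follows that $F<0$ almost everywhere on $H^*$ and $F>0$ almost everywhere off $H^*$. In particular, $F$ vanishes at its continuity points in $\{\sum_k\rho(y_k)=m/2\}$.

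Apply this to the two points whose $k$th coordinate is $\pm t$ and whose other coordinates equal $(m/2-t)/(m-1)$. We get $f_k(t)=f_k(-t)$ for all but finitely many $t\in(0,1)$. If $p=q$, this forces $v=0$, a contradiction.

If $p\ne q$, each nonzero $f_k$ has exactly one concave corner, at $p_k+1$, and one convex corner, at $q_k+1$. Evenness forces $\{p_k,q_k\}=\{0,1\}$ for these $k$. So $F(y)=\sum_k\sigma_k\{2\rho(y_k)-1\}$ with $\sigma_k\in\{-1,0,1\}$. This function has the sign of $\sum_k\{2\rho(y_k)-1\}$ almost everywhere, which requires every $\sigma_k=1$. Then $(p,q)=(p^*,q^*)$, again a contradiction. $\square$

Now change coordinates by a rigid motion so that $x=0$, $p^*=he_m$, and $q^*=-he_m$, where $h=\sqrt m/2>0.7$. Write $y=(y',y_m)$. Balls in the constructions below are Euclidean. Let $G=B(0,1/4)$ and $V=B(he_m,1/100)$. From now on, $\phi\le1$, and $\phi$ vanishes outside $G\cap\{y_m>0\}$.

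For $p\in\pm V$ and $y\in G$, each original coordinate of $p-y$ has absolute value at most $0.76$. The segment $[p,y]$ is therefore the unique flat shortest path, and all other lifts of $p$ are farther from $y$ by at least a fixed amount. The segment meets no other lift of $G$. Call $y$ *visible* from $p$ if $\phi=0$ on $[p,y]$. Comparing lengths along a $g$-shortest path shows that
$$d(p,y)\ge|p-y|,\quad\text{with equality if and only if $y$ is visible from $p$.}\tag{7}$$
Points of $G$ with $y_m\le0$ are visible from all of $-V$.

**Lemma 3.** *There are $\eta\in(0,1)$, $r_0\in(0,1/100)$, and a distribution $P_0$ with bounded density and support disjoint from $H^*$, with the following property. Suppose $\|\phi\|_{C^1}$ is small enough and $x$ is visible from all of $V$. Let $\mu$ be a distribution on $G$, invariant under $y\mapsto-y$, such that*
$$\mu\{y:\ y\text{ and }-y\text{ are visible from }p\}\ge1/2\quad\text{for all }p\in V.\tag{8}$$
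*Then $D(x)\ge\eta/4$ under $P=(1-\eta)P_0+\eta\mu$. Moreover, for $|p'|\le r_0$, the halfspace $H(p')$ anchored at $(p',h)$ and $(p',-h)$ contains $x$ and misses both $\operatorname{supp}P_0$ and $G\cap\{y_m<0\}$.*

*Proof.* Take $c_0\le1/2$ from Lemma 2 with $\mathcal V=V\times(-V)$. Let $P_0$ be uniform on a compact subset of the complement of $H^*$ that omits at most volume $c_0/2$ of that complement. Put $\eta=c_0/4$. For $(p,q)\notin\mathcal V$, we have $P(H_{pq})\ge(1-\eta)c_0/2\ge\eta$.

Suppose $(p,q)\in\mathcal V$ and $x\in H_{pq}$. By (7), the Euclidean halfspace $H^0=\{y:|y-p|\le|y-q|\}$ contains the origin. Hence it contains at least one of $y,-y$ for each $y$, and so at least half the $\mu$-mass of the symmetric set in (8). By (7) again, points of $H^0\cap G$ visible from $p$ belong to $H_{pq}$. Thus $P(H_{pq})\ge\eta/4$.

On the compact set $\operatorname{supp}P_0$, the flat distance to $p^*$ exceeds that to $q^*$ by a positive margin. Therefore $H(p')$ misses this set when $r_0$ and $\|\phi\|_\infty$ are small. The remaining assertions follow from (7). $\square$

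### B.2 Proof of Part (a)

Let $\mu$ be normalized $(m-1)$-dimensional Lebesgue measure on
$$\Gamma=\{(y',0):1/20\le|y'|\le1/10\}.$$
The mixture $P$ of Lemma 3 then satisfies the stated bound on balls. Choose a dense sequence $(z_j)$ in
$$\Gamma'=\{(z',1/20):1/40<|z'|<3/20\}.$$
Let $\psi_j\ge0$ be smooth, positive at $z_j$, and supported in $B(z_j,r_j)$, where $r_j\le1/100$. Put $\phi=\sum_j\epsilon_j\psi_j$, with $\epsilon_j>0$ so small that $\phi$ is smooth and as close to zero in $C^\infty$ as required.

Below height $0.06$, a segment from $x$ to $V$ has $|z'|<0.001$. It therefore misses all the balls $B(z_j,r_j)$, and $x$ is visible. Central projection from $p\in V$ onto $\{y_m=0\}$ is Lipschitz on $G$, uniformly in $p$. The points not visible from $p$ thus have $\mu$-measure at most $C\sum_jr_j^{m-1}$. Choose the radii to make this at most $1/4$. Then (8) holds, and $D(x)\ge\eta/4$.

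Fix $y\in\Gamma$. For $|p'|<r_0$, the segment from $y$ to $(p',h)$ meets $\Gamma'$ at horizontal position $y'+(p'-y')/(20h)$. This is an invertible affine function of $p'$, and $\{\phi>0\}\cap\Gamma'$ is open and dense in $\Gamma'$. So $y$ is invisible from $(p',h)$ for an open dense set of $p'$. For these $p'$, (7) gives $y\notin H(p')$.

A finite intersection of open dense sets is nonempty. For every finite sample from $\Gamma\cup\operatorname{supp}P_0$, some $H(p')$ therefore contains $x$ and no observation. Hence $D_n(x)=0$. $\square$

### B.3 Proof of Parts (b) and (c)

We construct pairs of small balls. At least one ball of each pair is visible from any point of $V$, while a suitable halfspace excludes any prescribed choice of one ball per pair.

*Step 1: The construction.* Let $(\pi_i)_{i\ge1}$ be probability weights, and let $k_i\ge5$ be nondecreasing with $k_i\to\infty$. Both sequences are chosen in Step 5. Set $\lambda=2\pi h/r_0$. Take $a_0>0$ small, and then $\epsilon_0>0$ small depending on $a_0$ and $(k_i)$. For $i\ge1$ and $b\in\{0,1\}$, put
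$$\lambda_i=4^i\lambda,\quad a_i=8^{-i}a_0,\quad\epsilon_i=\epsilon_0e^{-ik_i},\quad\delta_i=\epsilon_ia_i/40,\quad y_{ib}=(4+4b)a_ie_1.$$
Let $B_{ib}$ be the open ball with center $y_{ib}+\delta_ie_m$ and radius $\delta_i$. It lies in $\{y_m>0\}$. Let $\mu$ spread mass $\pi_i/4$ uniformly over each of the four balls $\pm B_{i0},\pm B_{i1}$, and let $P$ be the mixture of Lemma 3.

Choose smooth $[0,1]$-valued functions $\chi$ and $\psi$ as follows. The function $\chi$ is supported in $B(e_m,1/2)$ and equals 1 on $B(e_m,1/4)$. The function $\psi$ vanishes on $(-\infty,1/8]$ and equals 1 on $[1/4,\infty)$. Define
$$\phi(z)=\sum_{i,b}\epsilon_i\Phi_{ib}\Big(\frac{z-y_{ib}}{a_i}\Big),\qquad\Phi_{ib}(\zeta)=\chi(\zeta)\,\psi\big((-1)^b\cos(\lambda_i\zeta_1/\zeta_m)\big).$$
The $(i,b)$ term has $C^k$ norm at most $C_k\epsilon_i32^{ik}$, with $C_k$ independent of $i$ and $\epsilon_0$. Since $k_i\to\infty$, the function $\phi$ is smooth and tends to zero in $C^\infty$ as $\epsilon_0\to0$.

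*Step 2: Visibility.* Let $p\in V$ and $y\in\pm B_{jb'}$. The segment $[y,p]$ moves horizontally by at most one tenth of its rise. If it meets the support of the $(i,b)$ term, then
$$|\pm y_{jb'}-y_{ib}|\le0.65a_i+2.2\delta_j<\max(a_i,a_j).$$
Unless these two points coincide, their distance is at least $3\max(a_i,a_j)$. So the $(i,b)$ term can obstruct only the ball $B_{ib}$. In particular, all the reflected balls are visible. The point $x$ is visible by the same slope bound and $|y_{ib}|\ge4a_i$.

Suppose $y\in B_{ib}$ and $z\in[y,p]$ lies in the support of the $(i,b)$ term. Then $\zeta=(z-y_{ib})/a_i$ satisfies
$$\lambda_i|\zeta_1/\zeta_m-p_1/p_m|\le C\lambda_i(a_i+\delta_i/a_i)\le C\lambda(a_0+\epsilon_0)\le1/8.$$
Thus all of $B_{ib}$ is visible if $(-1)^b\cos(\lambda_ip_1/p_m)\le0$. This holds for at least one $b$, which proves (8). Hence $D(x)\ge\eta/4$.

*Step 3: Excluding one ball per pair.* Fix a binary sequence $(b_i)$. The set $\{\sigma:(-1)^{b_i}\cos(\lambda_i\sigma)\ge1/2\}$ consists of closed intervals of length $2\pi/(3\lambda_i)$, repeated with period $2\pi/\lambda_i$. Every closed interval of length $8\pi/(3\lambda_i)$ contains one of them. By nested intervals, some $\sigma\in[0,2\pi/\lambda]$ belongs to all these sets. Put $p=h(\sigma e_1+e_m)$ and $q=h(\sigma e_1-e_m)$, so that $|p'|\le r_0$. We claim that
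$$d(y,p)\ge|y-p|+10\delta_i\qquad\text{for }y=y_{ib_i}.\tag{9}$$

If not, a $g$-shortest path has flat length below $|y-p|+10\delta_i$. It then lifts to a path from $y$ to $p$ that stays within $C\sqrt{\delta_i}$ of $[y,p]$. Since $e^5>128$,
$$\lambda_i\sqrt{\delta_i}/a_i\le\lambda\sqrt{\epsilon_0/a_0}.$$
For small $\epsilon_0$, every point $z$ of the path with $7a_i/8\le z_m\le9a_i/8$ therefore has $\chi(\zeta)=1$ and $\lambda_i|\zeta_1/\zeta_m-\sigma|\le1/4$, where $\zeta=(z-y)/a_i$. At these points $\phi\ge\epsilon_i$. This part of the path has flat length at least $a_i/4$, so the $g$-length of the path is at least $|y-p|+\epsilon_ia_i/4=|y-p|+10\delta_i$. This contradiction proves (9).

Now $d(y,q)=|y-p|$, and every point of $B_{ib_i}$ is within $g$-distance $4\delta_i$ of $y$. By (9), $H_{pq}$ misses $B_{ib_i}$ for every $i$. By Lemma 3, it contains $x$ and also misses the reflected balls and $\operatorname{supp}P_0$. Choosing $b_i$ to index the ball with more observations gives, almost surely,
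$$D_n(x)\le\sum_i\min\{P_n(B_{i0}),P_n(B_{i1})\}.\tag{10}$$

*Step 4: The expected error.* Let $Y_i=n\{P_n(B_{i0})-P_n(B_{i1})\}$ and $v_i=n\eta\pi_i/2$. The variable $Y_i$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. It satisfies $EY_i^2=v_i$ and $EY_i^4\le v_i+3v_i^2$, so Hölder's inequality gives $E|Y_i|\ge v_i/\sqrt{1+3v_i}$. The right side of (10) has expectation $\eta/4-\sum_iE|Y_i|/(2n)$. Therefore
$$E\{D(x)-D_n(x)\}\ge c\sum_i\min\{\pi_i,\sqrt{\pi_i/n}\}.\tag{11}$$

*Step 5: The weights.* The density $f$ of $P$ is bounded outside the balls and is at most $C\delta_i^{-m}$ on $\pm B_{ib}$. For large $i$, these balls miss $\operatorname{supp}P_0$, and on them $\log f\le t_i:=2mik_i$. Thus $T_f(t)\le\sum_{i:t_i>t}\pi_i$ for large $t$. To obtain $T_f\le T$ eventually, it suffices that
$$\sum_{l\ge i}\pi_l\le T(t_i)\qquad(i\ge2).\tag{12}$$

For (b), $J(T)=\infty$ implies $\sum_j\{2^jT(L2^j)\}^{1/2}=\infty$ for every fixed $L\ge1$. By holding $k_i$ constant over sufficiently long blocks, we can therefore have $k_i\to\infty$ and
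$$\sum_{j\ge1}\sqrt{2^jQ_j}=\infty,\qquad Q_j=T(t_{2^{j+1}}).$$
Set $\pi_1=1-Q_1$, and $\pi_i=2^{-j}(Q_j-Q_{j+1})$ for $2^j\le i<2^{j+1}$, $j\ge1$. These weights sum to one and satisfy (12). Since $\sqrt{Q_j}\le\sum_{l\ge j}\sqrt{Q_l-Q_{l+1}}$,
$$\infty=\sum_j\sqrt{2^jQ_j}\le C\sum_l\sqrt{2^l(Q_l-Q_{l+1})}\le C\sum_i\sqrt{\pi_i}.$$
Multiplying (11) by $\sqrt n$ and applying monotone convergence proves (b).

For (c), take $k_i=5+\log i$ and $\pi_i=c_1i^{-1}(ik_i)^{-\kappa}$ for $i\ge2$, with the remaining mass assigned to $\pi_1$. The tail $\sum_{l\ge i}\pi_l$ is of order $c_1(ik_i)^{-\kappa}$. So (12) holds with $T(t)=t^{-\kappa}$ when $c_1$ is small. The first $i\ge2$ with $\pi_i\le1/n$ satisfies $(ik_i)^{1+\kappa}\asymp n\log n$. Summing (11) from this index onward proves (c). $\square$

## Appendix C. Proof of Theorem 3

We use the following published facts.

1. The class $\{M_k\}$ is an algebra containing the analytic functions. It is closed under differentiation, composition, and reciprocals of nonvanishing functions. The flow of a vector field of the class is of the class, jointly in time and initial point (Komatsu, 1980; Rainer and Schindl, 2016, Theorem 1 and Remark 4).
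2. If the class is quasianalytic, the real field expanded by the restrictions of its functions to compact boxes is o-minimal (Rolin et al., 2003). It remains o-minimal when the real exponential function is added (Speissegger, 1999).
3. A definable family of sets in an o-minimal structure has finite VC dimension (Laskowski, 1992).

*(a)* Embed a closed factor analytically in a Euclidean space (Grauert, 1958), and let $\Delta$ be its diameter. By Fact 1, the map $(y,w)\mapsto(y,\exp_yw,|w|^2)$ on its tangent bundle is of the class. Cover the compact set $\{|w|\le\Delta\}$ by finitely many compact coordinate boxes, and let $S$ be the image of their union under this map. Then $S$ is definable in the structure of Fact 2, and so is
$$d(y,z)^2=\min\{r:(y,z,r)\in S\}.$$

For positive definite matrices, $d(A,B)^2$ is the sum of the squared logarithms of the eigenvalues of $A^{-1}B$, which is also definable. Euclidean distance is definable, and squared distances add over products. Thus $\mathcal H$ is a definable family, and Fact 3 shows that its VC dimension is finite.

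The VC maximal inequality (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1) now bounds (1) by $C\{\operatorname{VC}(\mathcal H)/n\}^{1/2}$, with $C$ universal. Its measurability hypothesis holds because $\{(y,p,q):p\ne q,\ y\in H_{pq}\}$ is Borel in a Polish space.

*(b)* Put $b_0=\varepsilon$ and $b_k=\min(\varepsilon,M_{k-1}/M_k)$ for $k\ge1$. This sequence is nonincreasing. Since $\sum_kM_{k-1}/M_k<\infty$, its sum tends to zero with $\varepsilon$. By Hörmander (1990, Theorem 1.3.5), the infinite convolution of the uniform densities on $[0,b_k]$ is a smooth probability density supported in $[0,\sum_kb_k]$. Its $k$th derivative is bounded by $2^k/(b_0\cdots b_k)\le C_\varepsilon2^kM_k$.

Log-convexity gives $\prod_lM_{\nu_l}\le M_{|\nu|}$. Translated tensor products of these densities therefore provide the functions $\psi_j$ of Appendix B.2, with
$$|\partial^\nu\psi_j|\le C_j2^{|\nu|}M_{|\nu|}\quad\text{for all }\nu.$$
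Taking $\epsilon_j\le2^{-j}/C_j$ there puts $\phi$, and hence the metric $(1+\phi)^2g_0$, in the class. $\square$
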